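\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Minimax estimation of the null proportion in two-component mixture models with a semiparametric skew-normal scale mixture alternative}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A mixture of a standard normal null and a skew-normal scale mixture alternative has been proposed for detecting differentially expressed genes, with a consistency theorem but no rate. We determine its minimax rate. Let the non-null fraction be bounded away from zero, let the skewness range over a compact interval in $(0,\infty)$ and the location over $(0,M]$, and let the scale distribution be supported in $[\ell,\infty)$, where $0<\ell\le1$, with mean at most a sufficiently large constant. From $N$ independent $z$-scores, the minimax absolute error for the null proportion and for the local false discovery rate is then of exact order $(\log N)^{-2}$, although the alternatives are uniformly separated from the null. The maximum likelihood estimator attains this rate. The obstruction is explicit: at location zero and a truncated arcsine scale distribution, skewness is confounded with the null proportion. Near every other point of the class the rate is polynomial. If the location is at least a small number $m$, the logarithm of the sample size needed to estimate the null proportion within a small error $\Delta$ is of exact order $\log(1/\Delta)+\min(\Delta^{-1/2},m^{-1})$.
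\end{abstract}

{\small\textbf{\textit{Keywords:}} Local false discovery rate, Minimax lower bound, Nonparametric maximum likelihood estimation, Semiparametric mixture models}

\section{Introduction}

A gene expression study tests thousands of hypotheses at once, and the evidence on each gene is often reduced to a $z$-score. In the empirical Bayes approach of \citet{efron2001}, these scores are a sample from a mixture of a null and an alternative distribution. Genes are reported with their local false discovery rate (FDR), the posterior probability of being null. The marginal density is comparatively easy to estimate, so the accuracy of the local FDR depends mainly on that of the estimated null proportion.

\citet{mclachlan2006} took the alternative to be normal, and \citet{bordes2006} assumed only that it is symmetric. To allow for asymmetry, \citet{oh2026} used a skew-normal scale mixture (SNSM) with location $\mu>0$, skewness $\lambda\ge0$ and an unspecified scale distribution $G$. They gave a consistency theorem for the maximum likelihood estimator (MLE), without a rate of convergence.

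There is reason to hope for a uniform root-$N$ rate. The even part of an SNSM density about $\mu$ determines $G$, which leaves the whole odd part to determine three real parameters. Moreover, when $\lambda$ is bounded away from zero, the alternative stays a fixed distance from the null, however small $\mu$ is.

We show, however, that no uniform polynomial rate holds. We consider a class in which $\lambda$ and the non-null fraction are bounded away from zero, $\mu$, $\lambda$ and the mean scale are bounded, and the scale is at least some $\ell\in(0,1]$. On this class, specified in Section~\ref{sec:setup}, the minimax rate for the null proportion, the skewness and the local FDR is exactly $(\log N)^{-2}$, and the MLE attains it. The slow rate arises only near $\mu=0$ and the scale distribution
\begin{equation}\label{eq:G}
dG_\lambda(\sigma)=\frac{d\sigma}{\arctan(\lambda)\sqrt{1+\lambda^2-\sigma^2}},
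\qquad 1\le\sigma<\sqrt{1+\lambda^2}.
\end{equation}
It persists for locations up to order $1/\log N$. Imposing $\mu\ge m$ restores a polynomial rate, but the required sample size then grows exponentially in $1/m$. To our knowledge, these are the first published minimax bounds for this model.

Section~2 reviews related work and the formulas we need. Section~3 gives the example, a matching inverse inequality and the resulting rates. Section~4 discusses their scope. The proofs are in the appendices.

\section{Literature Review}

\subsection{Estimation of the Null Proportion}

For parametric skew-normal alternatives, identifiability was studied by \citet{ghosal2011} and \citet{jain2019}. With a standard normal null, the sufficient condition of \citet{jain2019} excludes the scale $\sigma=\sqrt{1+\lambda^2}$, which is the upper endpoint in \eqref{eq:G}. The Fisher information of the skew-normal family is singular at $\lambda=0$ \citep{azzalini1985,hallin2014}, and \citet{ho2019} described further singularities of finite skew-normal mixtures. The singularity studied here occurs at every $\lambda>0$ and involves a continuous scale distribution.

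Slow rates for the null proportion are known in other models. The closest result is that of \citet{cai2010}, who obtained sharp logarithmic rates for Gaussian location--scale mixture alternatives with a nonparametric distribution of locations. Their lower bound matches two characteristic functions at low frequencies. \citet{nguyen2014} showed that the efficient information vanishes for monotone alternative $p$-value densities that are positive on $[0,1)$. \citet{do2023} quantified the loss of accuracy as a parametric component approaches the known one. These constructions do not apply here, because our alternative has a single location and cannot approach the null.

Several of our tools come from elsewhere. Lower bounds by moment matching and duality go back to \citet{lepski1999} and \citet{cailow2011}. Polynomials of degree $n$ resolve distances of order $n^{-2}$ at an endpoint; see \citet{newman1976}, and \citet{wu2019} for a statistical use. Removing a symmetric component through the imaginary part of a characteristic function is familiar from \citet{bordes2006}. Our bound on the fitted density follows \citet{wong1995} and \citet{zhang2009}.

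\subsection{Skew-Normal Scale Mixture Distribution}

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Throughout, write
\[
\alpha=\arctan\lambda,\qquad \delta=\sin\alpha,\qquad b=\sqrt{2/\pi}.
\]
The skew-normal density of \citet{azzalini1985} is $k_\alpha(x;\sigma)=2\sigma^{-1}\phi(x/\sigma)\Phi(\lambda x/\sigma)$. It is the density of $\sigma(\delta|U_1|+\sqrt{1-\delta^2}\,U_2)$ for independent standard normal $U_1,U_2$. Mixing over $\sigma$ gives the SNSM family of \citet{branco2001}.

Differentiation in $\alpha$ shows that
\begin{equation}\label{eq:angle}
k_\alpha(x;\sigma)=\frac1\sigma\phi\Big(\frac x\sigma\Big)+\int_0^\alpha \chi(x;\sigma\cos v)\,dv,
\qquad \chi(x;s)=\frac{x}{\pi s^2}e^{-x^2/(2s^2)}.
\end{equation}
Hence $k_\alpha$ gives mass $1/2+\alpha/\pi$ to $(0,\infty)$. With $I_\alpha(j)=\int_0^\alpha\cos^jv\,dv$, its moments are
\begin{equation}\label{eq:moments}
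\int x^jk_\alpha(x;\sigma)\,dx=
\begin{cases}(j-1)!!\,\sigma^j,& j\text{ even},\\ b\,j!!\,I_\alpha(j)\,\sigma^j,& j\text{ odd}.\end{cases}
\end{equation}
Its characteristic function \citep[see also][]{kim2011} is
\begin{equation}\label{eq:cf}
e^{-\sigma^2t^2/2}+i\,b\,\sigma t\int_0^\delta e^{-\sigma^2t^2(1-u^2)/2}\,du .
\end{equation}

\section{Main Results}

\subsection{Model Setup}\label{sec:setup}

We denote the null proportion by $p$. The observations $Z_1,\dots,Z_N$ are independent with density
\[
f_\theta(z)=p\,\phi(z)+(1-p)\int k_\alpha(z-\mu;\sigma)\,dG(\sigma),
\qquad\theta=(p,\mu,\lambda,G),
\]
and the local FDR is $\gamma_\theta=p\phi/f_\theta$.

Fix $\ell\in(0,1]$, so that the alternative may have the same scale as the null. Let $\bar\Theta$ consist of all $\theta$ with $p\in[0,1]$, $\mu\ge0$, $\lambda\ge0$ and $G$ a probability measure on $[\ell,\infty)$. An \emph{MLE} is any measurable $\hat\theta\in\bar\Theta$ whose log-likelihood is within $1$ of the supremum over $\bar\Theta$.

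The true parameter lies in the set $\Theta\subset\bar\Theta$ defined by the following conditions. The MLE does not use the constants that appear in them.

\medskip
\noindent\textbf{Assumptions.}
\begin{enumerate}
\item[(B1)] $p\le\bar p$, where $0<\bar p<1$.
\item[(B2)] $\mu\le M$ and $\lambda_1\le\lambda\le\lambda_2$, where $M>0$ and $0<\lambda_1<\lambda_2<\infty$.
\item[(B3)] $\int\sigma\,dG(\sigma)\le L$, where $L\ge\sqrt{1+\lambda_2^2}$.
\end{enumerate}

Every alternative in $\Theta$ gives mass at least $1/2+\arctan(\lambda_1)/\pi$ to $(0,\infty)$, so it is uniformly separated from the null. Put
\[
\Theta_+=\{\theta\in\Theta:\mu>0\},\qquad \Theta_m=\{\theta\in\Theta:\mu\ge m\}.
\]
The letters $C$ and $\kappa$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $\ell$ and the constants in (B1)--(B3).

\subsection{A Least Favorable Scale Distribution}

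The distribution $G_\lambda$ in \eqref{eq:G} is the law of $\cos V/\cos\alpha$, where $V$ is uniform on $(0,\alpha)$. Therefore \eqref{eq:angle} gives
\begin{equation}\label{eq:identity}
\int\frac{\partial k_\alpha}{\partial\alpha}(x;\sigma)\,dG_\lambda(\sigma)
=\frac1\alpha\int_0^\alpha\chi(x;\cos v)\,dv
=\frac{k_\alpha(x;1)-\phi(x)}{\alpha}.
\end{equation}
At $\mu=0$, an increase in skewness is thus cancelled to first order by moving mass from the unit-scale part of the alternative to the null.

Identity \eqref{eq:identity} does not by itself give a lower bound, because $G_\lambda$ has no atom at $1$ to remove. The next theorem realizes the cancellation with probability measures, at positive locations, and with an exponentially small remainder.

\begin{theorem}\label{thm1}
Fix $p\in(0,1)$, $\lambda>0$ and $\eta\in(0,1)$. There are $C,\kappa>0$, depending only on these numbers, with the following property. Let $n\ge1$ be an integer, and let
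\[
0<h\le\kappa/n^2,\qquad 0\le\mu\le\kappa/n .
\]
Then there are parameters $\theta=(p,\mu,\lambda,G)$ and $\tilde\theta=(\tilde p,\mu,\tan(\alpha+h),\tilde G)$ in $\bar\Theta$ such that
\[
h/C\le\tilde p-p\le Ch,\qquad
\int\frac{(f_{\tilde\theta}-f_\theta)^2}{f_\theta}\le Ch^2e^{-\kappa n}.
\]
Both $G$ and $\tilde G$ have densities with respect to $G_\lambda$ that lie in $[1-\eta,1+\eta]$.
\end{theorem}

\begin{proof}
See Appendix~A.
\end{proof}

\begin{remark}
The example does not need a weak signal. For $\lambda=3$, the alternative with $\mu=0$ and $G=G_\lambda$ has mean $b\delta\lambda/\alpha\approx1.82$, and about $90\%$ of its mass is positive. The symmetric alternatives simulated by \citet{oh2026} have mean $1.645$.
\end{remark}

The following inverse inequality shows that both scalings in Theorem~\ref{thm1}, $n^{-2}$ and $n^{-1}$, are optimal.

\begin{theorem}\label{thm2}
Let $\theta\in\Theta$, $\tilde\theta\in\bar\Theta$ and $0<\eps\le2$. If $\|f_\theta-f_{\tilde\theta}\|_1\le\eps$, then
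\begin{align*}
\min(1,|\tilde\mu-\mu|)&\le C\eps^\kappa,\\
|\tilde p-p|+|\tilde\alpha-\alpha|&\le C\min\Big\{\frac1{\log^2(3/\eps)},\ e^{C/\mu}\eps^\kappa\Big\},
\end{align*}
where $e^{C/0}=\infty$.
\end{theorem}

\begin{proof}
See Appendix~B.
\end{proof}

\begin{remark}
\citet{oh2026} work under a linear independence condition, their Assumption~(A1). Read literally, it fails as soon as two scale distributions and their average are all admissible. We use neither that condition nor their theorems.
\end{remark}

\subsection{Minimax Rates}

Consider the losses
\[
L_1=|\hat p-p|,\qquad L_2=|\hat\alpha-\alpha|,\qquad L_3=\int|\hat\gamma-\gamma_\theta|\,f_\theta ,
\]
where $\hat\gamma$ takes values in $[0,1]$. The third is the mean error of the local FDR reported for a new gene. For $\mathcal U\subset\Theta$, let $R_{N,j}(\mathcal U)=\inf\sup_{\theta\in\mathcal U}\E_\theta L_j$, with the infimum taken over all estimators.

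\begin{theorem}\label{thm3}
Under \textup{(B1)--(B3)} there are $N_0$ and $m_0\in(0,M]$ such that the following hold for $N\ge N_0$.
\begin{enumerate}
\item[(a)] For $j=1,2,3$,
\[
\frac{\kappa}{\log^2N}\le R_{N,j}(\Theta_+)\le R_{N,j}(\Theta)\le\frac{C}{\log^2N}.
\]
\item[(b)] For $0<m\le m_0$,
\[
\kappa\min\Big\{\frac1{\log^2N},\frac{e^{\kappa/m}}{\sqrt N}\Big\}
\le R_{N,1}(\Theta_m)\le
C\min\Big\{\frac1{\log^2N},\frac{e^{C/m}}{N^{\kappa}}\Big\}.
\]
\end{enumerate}
Every MLE, with $\hat\gamma=\gamma_{\hat\theta}$, satisfies the upper bounds. The lower bounds hold even if $\mu$ is known.
\end{theorem}

\begin{proof}
See Appendix~C.
\end{proof}

\begin{remark}
Let $N(\Delta,m)$ be the smallest $N$ with $R_{N,1}(\Theta_m)\le\Delta$. Solving the two inequalities in (b) for $N$ gives
\[
\log N(\Delta,m)\asymp\log\frac1\Delta+\min\Big\{\frac1{\sqrt\Delta},\frac1m\Big\},
\]
uniformly in $m\le m_0$ and sufficiently small $\Delta$. Also, the rate in (b) is $(\log N)^{-2}$ when $m\log N$ is below a small constant, and polynomial when $m\log N$ is above a large one.
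\end{remark}

The last result shows that \eqref{eq:G} is the only source of the logarithmic rate. We give $\Theta$ the product of the Euclidean topology and the weak topology for $G$.

\begin{theorem}\label{thm4}
Let $\theta^\circ=(p^\circ,\mu^\circ,\lambda^\circ,G^\circ)\in\Theta$.
\begin{enumerate}
\item[(a)] Suppose that $(\mu^\circ,G^\circ)=(0,G_{\lambda^\circ})$, $0<p^\circ<\bar p$ and $\lambda^\circ<\lambda_2$. Then $R_{N,1}(\mathcal U\cap\Theta_+)\asymp(\log N)^{-2}$ as $N\to\infty$, for every neighborhood $\mathcal U$ of $\theta^\circ$ in $\Theta$.
\item[(b)] Suppose that $(\mu^\circ,G^\circ)\ne(0,G_{\lambda^\circ})$. Then $\theta^\circ$ has a neighborhood $\mathcal U$ in $\Theta$ on which every MLE satisfies $\sup_{\theta\in\mathcal U}\E_\theta|\hat p-p|=O(N^{-\kappa})$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~D.
\end{proof}

\section{Discussion}

Under (B1)--(B3), consistency of the MLE can be strengthened to the uniform rate $(\log N)^{-2}$, and no estimator does better. The marginal density and the location are both estimated at polynomial rates. A close fit to the histogram of $z$-scores therefore need not imply a comparably accurate local FDR. The sign constraint $\mu>0$ does not remove this difficulty.

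The logarithmic rate is a worst-case statement, and Theorem~\ref{thm4} locates the worst case. We have not optimized the exponent $\kappa$ in the polynomial upper bounds, so the two sides of Theorem~\ref{thm3}(b) match only on the scale of the logarithm of the sample size. The upper bounds concern near-global maximizers of the likelihood, not arbitrary limits of an iterative algorithm. Exact constants, and the regime in which $\mu$ and $\lambda$ tend to zero together, are not treated here.

\begin{thebibliography}{99}\small

\bibitem[Azzalini(1985)]{azzalini1985}
Azzalini, A. (1985). A class of distributions which includes the normal ones. \emph{Scand. J. Statist.} 12, 171--178.

\bibitem[Bordes et~al.(2006)]{bordes2006}
Bordes, L., Delmas, C. and Vandekerkhove, P. (2006). Semiparametric estimation of a two-component mixture model where one component is known. \emph{Scand. J. Statist.} 33, 733--752.

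\bibitem[Branco and Dey(2001)]{branco2001}
Branco, M.~D. and Dey, D.~K. (2001). A general class of multivariate skew-elliptical distributions. \emph{J. Multivariate Anal.} 79, 99--113.

\bibitem[Cai and Jin(2010)]{cai2010}
Cai, T.~T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. \emph{Ann. Statist.} 38, 100--145.

\bibitem[Cai and Low(2011)]{cailow2011}
Cai, T.~T. and Low, M.~G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 1012--1041.

\bibitem[DeVore and Lorentz(1993)]{devore1993}
DeVore, R.~A. and Lorentz, G.~G. (1993). \emph{Constructive Approximation}. Springer.

\bibitem[Do et~al.(2023)]{do2023}
Do, D., Nguyen, H., Nguyen, K. and Ho, N. (2023). Minimax optimal rate for parameter estimation in multivariate deviated models. arXiv:2301.11808.

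\bibitem[Efron et~al.(2001)]{efron2001}
Efron, B., Tibshirani, R., Storey, J.~D. and Tusher, V. (2001). Empirical Bayes analysis of a microarray experiment. \emph{J. Amer. Statist. Assoc.} 96, 1151--1160.

\bibitem[Ghosal and Roy(2011)]{ghosal2011}
Ghosal, S. and Roy, A. (2011). Identifiability of the proportion of null hypotheses in skew-mixture models for the $p$-value distribution. \emph{Electron. J. Statist.} 5, 329--341.

\bibitem[Hallin and Ley(2014)]{hallin2014}
Hallin, M. and Ley, C. (2014). Skew-symmetric distributions and Fisher information: the double sin of the skew-normal. \emph{Bernoulli} 20, 1432--1453.

\bibitem[Ho and Nguyen(2019)]{ho2019}
Ho, N. and Nguyen, X. (2019). Singularity structures and impacts on parameter estimation in finite mixtures of distributions. \emph{SIAM J. Math. Data Sci.} 1, 730--758.

\bibitem[Jain et~al.(2019)]{jain2019}
Jain, S., Levine, M., Radivojac, P. and Trosset, M.~W. (2019). Identifiability of two-component skew normal mixtures with one known component. \emph{Scand. J. Statist.} 46. doi:10.1111/sjos.12377.

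\bibitem[Kim and Genton(2011)]{kim2011}
Kim, H.-M. and Genton, M.~G. (2011). Characteristic functions of scale mixtures of multivariate skew-normal distributions. \emph{J. Multivariate Anal.} 102, 1105--1117.

\bibitem[Lepski et~al.(1999)]{lepski1999}
Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 221--253.

\bibitem[McLachlan et~al.(2006)]{mclachlan2006}
McLachlan, G.~J., Bean, R.~W. and Ben-Tovim Jones, L. (2006). A simple implementation of a normal mixture approach to differential gene expression in multiclass microarrays. \emph{Bioinformatics} 22, 1608--1615.

\bibitem[Newman and Rivlin(1976)]{newman1976}
Newman, D.~J. and Rivlin, T.~J. (1976). Approximation of monomials by lower degree polynomials. \emph{Aequationes Math.} 14, 451--455.

\bibitem[Nguyen and Matias(2014)]{nguyen2014}
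Nguyen, V.~H. and Matias, C. (2014). On efficient estimators of the proportion of true null hypotheses in a multiple testing setup. \emph{Scand. J. Statist.} 41, 1167--1194.

\bibitem[Oh and McLachlan(2026)]{oh2026}
Oh, S. and McLachlan, G.~J. (2026). Differential gene expression analysis via two-component mixture models with a semiparametric skew-normal scale mixture alternative. arXiv:2603.01381.

\bibitem[van~der Vaart and Wellner(1996)]{vdv1996}
van~der Vaart, A.~W. and Wellner, J.~A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\bibitem[Wong and Shen(1995)]{wong1995}
Wong, W.~H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Ann. Statist.} 23, 339--362.

\bibitem[Wu and Yang(2019)]{wu2019}
Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Ann. Statist.} 47, 857--883.

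\bibitem[Zhang(2009)]{zhang2009}
Zhang, C.-H. (2009). Generalized maximum likelihood estimation of normal mixture densities. \emph{Statist. Sinica} 19, 1297--1318.

\end{thebibliography}

\section*{Appendix A: Proof of Theorem \ref{thm1}}

We solve the moment equations by linear functionals on polynomials, and then show that these functionals come from positive measures. In this appendix $C$ depends only on $(p,\lambda)$, and $\kappa$ is chosen small at the end.

Put $S=\sqrt{1+\lambda^2}=1/\cos\alpha$ and $\tilde\alpha=\alpha+h$. Let $\mathcal P_n$ be the space of real polynomials in $\sigma$ of degree at most $n$, with norm $\|R\|=\int|R|\,dG_\lambda$. Let $DR(\sigma)=\sigma R'(\sigma)$.

\begin{lemma}\label{lem1}
For $R\in\mathcal P_n$,
\[
|R(S)|\le Cn\|R\|,\qquad |R(1)|\le Cn^2\|R\|,\qquad \|DR\|\le Cn^2\|R\|.
\]
\end{lemma}

\begin{proof}
We use the inequalities of Bernstein and Nikolskii \citep[Chapter~4]{devore1993}: a trigonometric polynomial $T$ of degree at most $k$, $k\ge1$, satisfies $\|T'\|_s\le k\|T\|_s$ for $s=1,\infty$, and $\|T\|_\infty\le Ck\|T\|_1$.

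Substitute $\sigma=1+(S-1)\cos^2v$. The functions $T(v)=R(\sigma)\cos v$ and $T_1(v)=R'(\sigma)\cos v$ are trigonometric polynomials of degree at most $2n+1$. By \eqref{eq:G}, $\|R\|\asymp\|T\|_1$ and $\|DR\|\asymp\|T_1\|_1$. The first two claims follow from $R(S)=T(0)$ and $R(1)=-T'(\pi/2)$.

For the third, differentiation gives
\[
(S-1)T_1=-\frac{T'}{\sin2v}-\frac{T}{2\cos^2v}.
\]
By Nikolskii's inequality, for a large constant $C_0$ the points within $1/(C_0n)$ of a multiple of $\pi/2$ carry at most half of $\|T_1\|_1$. At all other points, $|T_1|\le Cn|T'|+Cn^2|T|$. Hence $\|T_1\|_1\le Cn^2\|T\|_1$.
\end{proof}

\paragraph{Step 1: Moment equations.}
Define
\[
a(j)=\sum_{k\ge0}\frac{\mu^{2k}}{(2k)!}\prod_{i=0}^{k-1}(j-2i),\qquad
\beta(j)=\frac\mu b\sum_{k\ge0}\frac{\mu^{2k}}{(2k+1)!}\prod_{i=0}^{k-1}(j-1-2i).
\]
By the binomial theorem, $\int x^j\phi(x+\mu)\,dx$ equals $(j-1)!!\,a(j)$ for even $j$ and $-b\,j!!\,\beta(j)$ for odd $j$. Set
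\[
c=\frac{(1-p)h}{\alpha+h+\beta(0)},\qquad \tilde p=p+c .
\]
Since $|\beta(0)|\le C\mu$, we have $c\asymp h$.

We seek positive measures $Q,\tilde Q$ on $[1,S]$ whose moments $Q_j,\tilde Q_j$ satisfy
\begin{equation}\label{eq:match}
Q_j-\tilde Q_j=c\,a(j),\qquad
\{I_{\tilde\alpha}(j)-I_\alpha(j)\}\tilde Q_j=c\{I_\alpha(j)a(j)+\beta(j)\}
\end{equation}
for $0\le j\le n$. The case $j=0$ gives $Q_0=1-p$ and $\tilde Q_0=1-\tilde p$. We can then take $G=Q/Q_0$ and $\tilde G=\tilde Q/\tilde Q_0$.

The difference $\Psi(x)=(f_{\tilde\theta}-f_\theta)(x+\mu)$ is
\begin{equation}\label{eq:Psi}
\Psi(x)=c\,\phi(x+\mu)+\int(k_{\tilde\alpha}-k_\alpha)(x;\sigma)\,d\tilde Q-\int k_\alpha(x;\sigma)\,d(Q-\tilde Q).
\end{equation}
By \eqref{eq:moments} and \eqref{eq:match}, its moments of orders $0,\dots,n$ vanish.

\paragraph{Step 2: Positive solutions.}
Write
\[
I_{\tilde\alpha}(j)-I_\alpha(j)=hS^{-j}\nu(j),\qquad
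\nu(j)=\frac1h\int_\alpha^{\alpha+h}e^{j\log(S\cos v)}\,dv .
\]
Since $D\sigma^j=j\sigma^j$, substituting $D$ for $j$ defines operators $a(D)$, $\beta(D)$ and $\nu(D)$ on $\mathcal P_n$. They multiply $\sigma^j$ by $a(j)$, $\beta(j)$ and $\nu(j)$, respectively.

By Lemma~\ref{lem1}, each product of $k$ factors in $a(D)$ or $\beta(D)$ has operator norm at most $(Cn^2k)^k$. Also $k^k\le(2k)!$, and $|\log(S\cos v)|\le Ch$ on $[\alpha,\alpha+h]$. For small $\kappa$ it follows that
\[
\|a(D)-\mathrm{Id}\|\le C\mu^2n^2,\qquad
\|\beta(D)\|\le C\mu,\qquad
\|\nu(D)^{\pm1}-\mathrm{Id}\|\le Chn^2 .
\]
Define two linear functionals on $\mathcal P_n$ by
\begin{align*}
\mathcal L_1(R)&=\int a(D)\nu(D)^{-1}R\,dG_\lambda+\frac1\alpha\{\beta(D)\nu(D)^{-1}R\}(S),\\
\mathcal L_2(R)&=\{a(D)R\}(1).
\end{align*}
Lemma~\ref{lem1} gives
\[
\Big|\mathcal L_1(R)-\int R\,dG_\lambda\Big|\le C(hn^2+\mu n)\|R\|,\qquad
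|\mathcal L_2(R)|\le Cn^2\|R\| .
\]
By the Hahn--Banach theorem, there are functions $g_1,g_2$ with $|g_1|\le C\kappa$ and $|g_2|\le Cn^2$ such that, on $\mathcal P_n$,
\[
\mathcal L_1(R)=\int R(1+g_1)\,dG_\lambda,\qquad \mathcal L_2(R)=\int Rg_2\,dG_\lambda .
\]
Put
\[
d\tilde Q=\frac{c\alpha}h(1+g_1)\,dG_\lambda,\qquad
dQ=\frac{c\alpha}h\Big(1+g_1+\frac{hg_2}\alpha\Big)dG_\lambda .
\]
Because $\int\sigma^jdG_\lambda=S^jI_\alpha(j)/\alpha$, these measures satisfy \eqref{eq:match}. Both expressions in parentheses are within $C\kappa$ of $1$. For small $\kappa$ the measures are therefore positive, and the densities of $G$ and $\tilde G$ lie in $[1-\eta,1+\eta]$. Moreover, $|Q-\tilde Q|\le Chn^2Q$ as measures.

\paragraph{Step 3: Distance between the densities.}
Apply \eqref{eq:angle} and \eqref{eq:cf} to the three terms of \eqref{eq:Psi}. With $\widehat\Psi$ denoting the Fourier transform, we get
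\begin{equation}\label{eq:env}
|\Psi(x)|\le Chn^2e^{-x^2/C},\qquad |\widehat\Psi(t)|\le Chn^2e^{-t^2/C}.
\end{equation}
The vanishing moments also give, for some constant $C_1$,
\[
|\widehat\Psi(t)|\le\frac{|t|^n}{n!}\int|x|^n|\Psi(x)|\,dx\le Chn^2\Big(\frac{C_1|t|}{\sqrt n}\Big)^n .
\]
Use this bound for $|t|\le\sqrt n/(eC_1)$, and \eqref{eq:env} for the other $t$. Fourier inversion yields $\sup|\Psi|\le Che^{-n/C}$. Taking the geometric mean with \eqref{eq:env} gives
\[
|\Psi(x)|\le Che^{-n/C}e^{-x^2/C}.
\]

We next compare the terms of \eqref{eq:Psi} with $f_\theta(x+\mu)$. The first and third are at most $Chn^2f_\theta(x+\mu)$ in absolute value. In the second, $1/C\le\sigma\cos v\le1$ for $v\in[\alpha,\tilde\alpha]$, so \eqref{eq:angle} bounds it by $Ch|x|e^{-x^2/2}$. Since $f_\theta\ge p\phi$, we obtain $|\Psi(x)|\le Chn^2e^{C|x|}f_\theta(x+\mu)$. Consequently,
\[
\int\frac{\Psi(x)^2}{f_\theta(x+\mu)}\,dx\le Chn^2\int e^{C|x|}|\Psi(x)|\,dx\le Ch^2e^{-n/C}.
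\]
Taking $\kappa\le1/C$ finishes the proof. \qed

\section*{Appendix B: Proof of Theorem \ref{thm2}}

We first show that the two locations nearly agree. We then eliminate one scale distribution and use the positivity of the other to bound $c=\tilde p-p$. The following lemma supplies the test functions. Write $e_s(y)=e^{-sy}$.

\begin{lemma}\label{lem2}
For every $H\ge1$ and $\eta\in(0,1)$ there are $\omega,K>0$ with the following property. Let $r\ge1$, write $x=r(1-y)$, and let $P$ be a real polynomial of degree at most $2$ with coefficients bounded by $H$. Then there is a finite real sum $q=\sum_{k\ge1}a_ke_{k\omega}$ such that:
\begin{enumerate}
\item[(i)] $\sum|a_k|\le e^{K\sqrt r}$;
\item[(ii)] $|q(y)-e^{-x}P(x)|\le\eta(1+|x|)^{-2}$ for complex $x$ within distance $9$ of $[0,r]$;
\item[(iii)] if $P\ge0$ on $\R$, then $q\ge0$ on $\R$; and if $P(x)\ge0$ for real $|x|\ge2$, then $q(y)\ge0$ for real $|x|\ge3$.
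\end{enumerate}
\end{lemma}

\begin{proof}
We use two classical facts \citep[Chapter~4]{devore1993}. If a polynomial of degree at most $n$ is bounded by $1$ on $[-1,1]$, then its derivative is bounded by $n^2$ there (Markov), and its modulus at any $\zeta\in\mathbb C$ is at most $(2|\zeta|+1)^n$ (Bernstein).

Let $\Omega$ be the set of complex numbers within distance $18$ of $[0,2r]$. Given $\eta'>0$, we first find a real polynomial $W$, nonnegative on $\R$ and of degree at most $C(\eta')\sqrt r$, with
\begin{equation}\label{eq:W}
|W(\xi)-e^{-\xi}|\le\eta'(1+|\xi|)^{-4},\qquad\xi\in\Omega .
\end{equation}
For odd $n$, let $T_n$ be the Chebyshev polynomial and put
\[
U_n(v)=\frac{1-T_n(1-2v/n^2)}{2v}.
\]
This polynomial is nonnegative on $\R$. As $n\to\infty$, it converges locally uniformly to the entire function $U(v)=\sin^2(\sqrt v)/v=1-v/3+\cdots$.

Take $W(\xi)=U_n(v)^k$, where $v=3\xi/k$, $k\ge54$ and $n\ge\sqrt r$. For $\xi\in\Omega$, the point $v$ is within distance $1$ of $[0,n^2]$. Markov's inequality gives $|T_n^{(j)}|\le n^{2j}$ on $[-1,1]$. Taylor expansion then gives $|T_n(1-2v/n^2)|\le e^2$, so $|U_n(v)|\le5/|v|$.

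If $|v|\ge10$, it follows that $(1+|\xi|)^4|W(\xi)|\le(5k)^42^{4-k}$. On this part of $\Omega$, $(1+|\xi|)^4|e^{-\xi}|$ also tends to zero uniformly as $k\to\infty$.

If $|v|\le10$, then $v$ is within $54/k$ of $[0,11]$. On that interval $0\le U(v)\le e^{-v/C}$. Since $U'$ is locally bounded, $|U(3\xi/k)|^k\le Ce^{-|\xi|/C}$. Also $U(3\xi/k)^k\to e^{-\xi}$ locally uniformly. Thus $(1+|\xi|)^4|U(3\xi/k)^k-e^{-\xi}|\to0$ uniformly on this part of $\Omega$.

These limits are uniform in $r$. Fix $k$ large, and then take the smallest odd $n$ exceeding both $\sqrt r$ and a sufficiently large $n_0(k,\eta')$. This proves \eqref{eq:W}.

Now define
\[
\zeta=e^{\omega(1-y)}=e^{\omega x/r},\qquad \xi=r(\zeta-1)/\omega,\qquad q(y)=\zeta\,W(\xi)P(\xi).
\]
In the region of (ii) we have $|x|\le10r$. For small $\omega$, therefore, $|\zeta-1|\le C\omega$, $|\xi-x|\le C\omega|x|$ and $|d\xi/dx|\le2$. It follows that the segment from $x$ to $\xi$ lies in $\Omega$, and that
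\[
|q(y)-e^{-x}P(x)|\le CH(\eta'+\omega)(1+|x|)^{-2}.
\]
Choosing $\eta'$ and $\omega$ small proves (ii). For real $x$, $\xi$ is increasing in $x$, with $\xi\ge2$ at $x=3$ and $\xi\le-2$ at $x=-3$. This proves (iii).

Finally, $q$ is a polynomial in $\zeta$ of degree $O(\sqrt r)$ without constant term. By (ii) it is $O(1)$ on $1\le\zeta\le e^\omega$. Bernstein's bound shows that it is $e^{O(\sqrt r)}$ on $|\zeta|=2e^\omega$, and Cauchy's estimates give (i).
\end{proof}

We turn to the theorem. By enlarging $C$, it suffices to treat small $\eps$. Put $Q=(1-p)G$ and
\[
A(t)=\int e^{-\sigma^2t^2/2}dQ,\qquad
B(t)=bt\int\sigma\int_0^\delta e^{-\sigma^2t^2(1-u^2)/2}\,du\,dQ,\qquad
\varphi(t)=\arg(A+iB).
\]
Use tildes for the same objects under $\tilde\theta$. By \eqref{eq:cf},
\begin{equation}\label{eq:cfdiff}
\big|c\,e^{-t^2/2}+e^{i\tilde\mu t}(\tilde A+i\tilde B)-e^{i\mu t}(A+iB)\big|\le\eps .
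\end{equation}
Restricting the inner integral in $B$ to $u\ge\delta/2$ gives
\begin{equation}\label{eq:AB}
B(t)\ge\tfrac12\,b\,\ell\,\delta\,t\,e^{\ell^2\delta^2t^2/8}A(t),\qquad t>0 .
\end{equation}
In particular, $\varphi(t)\to\pi/2$ as $t\to\infty$ when $\delta>0$.

\paragraph{Step 1: Bounds on both parameters.}
We claim that there are $C$ and $\delta_*>0$ such that, for small $\eps$, both $\theta$ and $\tilde\theta$ satisfy
\begin{equation}\label{eq:compact}
\mu\le C,\qquad \delta_*\le\delta\le1-\delta_*,\qquad Q([\ell,C])\ge1/C .
\end{equation}
For $\theta$ this follows from (B1)--(B3).

Suppose the claim fails for $\tilde\theta$. Take pairs $(\theta_k,\tilde\theta_k)$ with $\|f_{\theta_k}-f_{\tilde\theta_k}\|_1\to0$ for which \eqref{eq:compact} fails with $C=k$ and $\delta_*=1/k$. The set $\Theta$ is compact, so we may assume that $\theta_k\to\theta\in\Theta$. Both sequences of laws then converge weakly to that of $f_\theta$.

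Since $f_\theta$ gives mass greater than $1/2$ to $(0,\infty)$, $\tilde p_k$ stays away from $1$. The alternatives under $\tilde\theta_k$ are therefore tight. Each gives mass at least $1/2$ to $[\tilde\mu_k,\infty)$, and its absolute deviation from $\tilde\mu_k$ is distributed as $\sigma|U_1|$ with $\sigma\sim\tilde G_k$. Hence $\tilde\mu_k$ is bounded and $\tilde G_k$ is tight. Along a subsequence we obtain a second representation of $f_\theta$, with $\tilde p<1$ and, by the failure of \eqref{eq:compact}, with $\tilde\delta\in\{0,1\}$.

If $\tilde\delta=1$, the alternative is a half-normal scale mixture. The density then jumps at $\tilde\mu$, whereas $f_\theta$ is continuous.

If $\tilde\delta=0$, the imaginary parts of the characteristic functions give
\[
|A+iB|\sin\{\mu t+\varphi(t)\}=\tilde A\sin\tilde\mu t .
\]
The left side is positive for small $t>0$, so $\tilde\mu>0$. Taking $t=j\pi/\tilde\mu$ gives $\cos(j\pi\mu/\tilde\mu)\to0$ as $j\to\infty$. This contradicts $\cos2x=2\cos^2x-1$, and the claim follows.

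From now on we use only \eqref{eq:compact}, so the two parameters may be interchanged.

\paragraph{Step 2: The location.}
Assume for this step that $d=\mu-\tilde\mu\ge0$. Let $t_0=\kappa_1\sqrt{\log(1/\eps)}$ and $\rho=\eps^{\kappa_2}$, where first $\kappa_1$ and then $\kappa_2$ are chosen small. By \eqref{eq:compact}, $A$ and $\tilde A$ are at least $e^{-Ct^2}/C$. Together with \eqref{eq:AB}, this gives
\begin{equation}\label{eq:rho}
A+\eps\le\rho B,\qquad \tilde A+\eps\le\rho\tilde B\qquad\text{on }[t_0/2,11t_0].
\end{equation}
Both $\varphi$ and $\tilde\varphi$ equal $\pi/2+O(\rho)$ on this interval.

\emph{Case $\mu t_0\ge1$.} The interval $[t_0,t_0+3\pi/\mu]$ lies in $[t_0,11t_0]$. It contains points $t_1,t_2$ at which $\mu t+\varphi(t)$ equals two consecutive multiples of $\pi$. At these points, the imaginary part of \eqref{eq:cfdiff} gives $|\sin\{\tilde\mu t_i+\tilde\varphi(t_i)\}|\le\rho$. Hence $|\sin dt_i|\le C\rho$.

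Since $\mu(t_2-t_1)=\pi+O(\rho)$, we obtain $|\sin(\pi d/\mu)|\le C\rho$. Thus $d\le C\rho$ or $\mu-d\le C\rho$. The latter would give $|\sin\mu t_1|\le C\rho t_0$, which contradicts $|\cos\mu t_1|\le C\rho$ for small $\eps$. Therefore $d\le C\rho$.

\emph{Case $\mu t_0<1$.} We may suppose that $d\ge\sqrt\rho$. Let $t\in[t_0/2,t_0]$, so that $\cos\mu t\ge1/2$. The imaginary part of \eqref{eq:cfdiff}, with \eqref{eq:rho}, gives $B\le3\tilde B$. Multiplying by $e^{-i\mu t}$ in \eqref{eq:cfdiff} and taking real parts now gives
\[
-c\,e^{-t^2/2}\cos\mu t=\tilde B(t)\{\sin dt+O(\rho)\}.
\]
In particular $c\neq0$, and
\begin{equation}\label{eq:log}
\log\{t\tilde B(t)\}=\log|c|-\frac{t^2}2+\log\frac{t\cos\mu t}{\sin dt}+O(\sqrt\rho).
\end{equation}

The left side is within $O(\rho)$ of a convex function of $\tau=t^2$. To see this, write $E(u)=e^{-\sigma^2\tau(1-u^2)/2}$. Integration by parts on $[\tilde\delta/2,\tilde\delta]$ gives
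\[
\sigma^2\tau\int_0^{\tilde\delta}E(u)\,du
=\frac{E(\tilde\delta)}{\tilde\delta}+\int_{\tilde\delta/2}^{\tilde\delta}\frac{E(u)}{u^2}\,du
+O\{(1+\sigma^2\tau)E(\tilde\delta/2)\}.
\]
For small $\kappa_2$, the remainder is $O(\rho)E(\tilde\delta)$ uniformly in $\sigma\ge\ell$. So $t\tilde B(t)$ is $1+O(\rho)$ times the Laplace transform, at $\tau$, of a positive measure. Such a transform is log-convex.

On the right side of \eqref{eq:log}, the product formulas for sine and cosine give
\begin{align*}
\frac{\partial^2}{\partial\tau^2}\log\frac{t\cos\mu t}{\sin dt}
&=\sum_{j\ge1}\Big[\Big\{\frac{j^2\pi^2}{d^2}-\tau\Big\}^{-2}-\Big\{\frac{(j-\frac12)^2\pi^2}{\mu^2}-\tau\Big\}^{-2}\Big]\\
&\le\mu^4\Big\{\frac1{(\pi^2-1)^2}-\frac{16}{\pi^4}\Big\}\le-\frac{\mu^4}7 .
\end{align*}
Here every summand is negative because $d\le\mu$, and we kept only the first. Take the second difference of \eqref{eq:log} at $\tau=t_0^2/4,\ 5t_0^2/8,\ t_0^2$. It gives $\mu^4\le C\sqrt\rho$, so $d\le\mu\le C\rho^{1/8}$.

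In both cases $|\tilde\mu-\mu|\le C\eps^\kappa$, which is the first assertion.

\paragraph{Step 3: Eliminating one scale distribution.}
Each function $k_\alpha(\cdot;\sigma)$ has total variation at most $6\phi(0)/\ell$. Replacing $\tilde\mu$ by $\mu$ therefore changes $f_{\tilde\theta}$ by at most $C|\tilde\mu-\mu|$ in $L^1$. We may thus assume that both locations equal the original $\mu$, and that the $L^1$ distance is at most $\eps_1=C\eps^\kappa$.

Put $h=\tilde\delta-\delta$. By \eqref{eq:compact}, $|h|\asymp|\tilde\alpha-\alpha|$. Comparing the probabilities of $(-\infty,\mu)$ gives
\[
\big|c\{\Phi(\mu)-1/2+\alpha/\pi\}-(1-\tilde p)(\tilde\alpha-\alpha)/\pi\big|\le\eps_1 .
\]
Since $\mu\ge0$, it follows that
\begin{equation}\label{eq:ch}
|c|\le C(|h|+\eps_1),\qquad |h|\le C(|c|+\eps_1).
\end{equation}

Regard $Q$ and $\tilde Q$ as measures in the variable $y=\sigma^2$, and define
\begin{gather*}
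J_\delta g(y)=\sqrt y\int_0^\delta g\{y(1-u^2)\}\,du,\\
\mathcal C[g]=\sum_{k\ge0}\frac{(2\mu^2)^k}{(2k)!}g^{(k)}(1),\qquad
\mathcal S[g]=\frac\mu b\sum_{k\ge0}\frac{(2\mu^2)^k}{(2k+1)!}g^{(k)}(1),\\
\Lambda[g]=\mathcal C[J_\delta g]+\mathcal S[g],\qquad
\mathcal E[g]=\int g\,d(Q-\tilde Q)-c\,\mathcal C[g].
\end{gather*}
If $g$ is holomorphic and bounded by $1$ on $|y-1|\le R$, Cauchy's estimates give
\begin{equation}\label{eq:cauchy}
|\mathcal C[g]|\le e^{2\mu^2/R},\qquad |\mathcal S[g]|\le(\mu/b)\,e^{2\mu^2/R}.
\end{equation}

For $s=t^2/2$ and $t>0$, we have $\mathcal C[e_s]=e^{-s}\cos\mu t$ and $\mathcal S[e_s]=e^{-s}\sin(\mu t)/(bt)$. After multiplication by $e^{-i\mu t}$, the real and imaginary parts of \eqref{eq:cfdiff} become
\begin{equation}\label{eq:reim}
|\mathcal E[e_s]|\le\eps_1,\qquad
\Big|\int J_{\tilde\delta}e_s\,d\tilde Q-\int J_\delta e_s\,dQ-c\,\mathcal S[e_s]\Big|\le\frac{\eps_1}{bt}.
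\end{equation}

For $\operatorname{Re}y>0$,
\[
\sqrt y\,e_s(y)=\frac1{2\sqrt\pi}\int_0^\infty\{e_s(y)-e_{s+v}(y)\}\,v^{-3/2}\,dv .
\]
When $s$ is bounded away from zero, $\partial_s\mathcal E[e_s]=-\mathcal E[ye_s]$ is bounded, by \eqref{eq:cauchy} with $R=1/2$. Hence $|\mathcal E[e_s-e_{s+v}]|\le C\min(\eps_1,v)$, and so $|\mathcal E[\sqrt y\,e_s]|\le C\sqrt{\eps_1}$. Since $J_\delta e_s=\int_0^\delta\sqrt y\,e_{s(1-u^2)}\,du$ and $\delta\le1-\delta_*$, the same bound holds for $\mathcal E[J_\delta e_s]$.

Combining this with \eqref{eq:reim}, we obtain, for every $\omega>0$ and every finite sum $q=\sum_{k\ge1}a_ke_{k\omega}$,
\begin{equation}\label{eq:key}
\Big|\int(J_{\tilde\delta}-J_\delta)q\,d\tilde Q-c\,\Lambda[q]\Big|\le C(\omega)\sqrt{\eps_1}\sum|a_k| .
\end{equation}

\paragraph{Step 4: Two test functions.}
If $h=0$, the theorem follows from \eqref{eq:ch}. By symmetry, assume $h>0$. We shall construct $q_+$ and $q_-$ such that $(J_{\tilde\delta}-J_\delta)q_\pm\ge0$, while $\Lambda[q_+]$ and $\Lambda[q_-]$ have opposite signs.

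For $r\ge6$, write
\[
x=r(1-y),\qquad w=\mu\sqrt{2r},\qquad \bar x=(1-w)/2 .
\]
Let $\Lambda_\infty$ be defined like $\Lambda$, with the integral in $J_\delta$ extended over $(0,\infty)$. For $\tau>0$, a Gaussian integral gives $J_\infty e^{-\tau x}=\frac12\sqrt{\pi/(r\tau)}\,e^{-\tau x}$. Therefore
\[
\Lambda_\infty[e^{-\tau x}]
=\frac12\sqrt{\frac\pi{r\tau}}\,\{\cosh(w\sqrt\tau)+\sinh(w\sqrt\tau)\}
=\frac12\sqrt{\frac\pi{r\tau}}\,e^{w\sqrt\tau}.
\]
Differentiating twice at $\tau=1$ yields
\[
\Lambda_\infty[e^{-x}(x-\bar x)^2]=\Big(\frac12-\frac w4\Big)\Lambda_\infty[e^{-x}].
\]
Set $g_\pm=e^{-x}P_\pm(x)$, where
\[
P_+=1,\qquad
P_-(x)=\begin{cases}(x-\bar x)^2,& w\ge3,\\ (x-\bar x)^2-3/4,& w<3.\end{cases}
\]
Since $w\ge0$, we have $\pm\Lambda_\infty[g_\pm]\ge\sqrt\pi/(8\sqrt r)$.

If $|y-1|\le\delta_*^2/4$ and $u\ge\delta$, then $\operatorname{Re}\{1-y(1-u^2)\}\ge u^2/2$. The coefficients of $P_\pm$ are $O(r)$. Hence $|(J_\infty-J_\delta)g_\pm|\le Ce^{-r/C}$ on that disc. By \eqref{eq:cauchy}, there is a constant $r_0\ge6$ such that
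\[
\pm\Lambda[g_\pm]\ge\frac1{5\sqrt r}\qquad\text{for }r\ge r_0 .
\]
Now choose
\begin{equation}\label{eq:r}
r=\max\Big[r_0,\ \min\Big\{\frac9{2\mu^2},\frac6{\delta_*h}\Big\}\Big].
\end{equation}
Then $w$ and the coefficients of $P_\pm$ are bounded by a constant $H$. Moreover, $w<3$ implies $r\delta_*h\ge6$.

Let $q_\pm$ be the functions given by Lemma~\ref{lem2} for $P_\pm$. If $|y-1|\le1/r$ and $0\le u\le\delta$, the point $r\{1-y(1-u^2)\}$ is within distance $1$ of $ru^2\in[0,r]$. By (ii), on this disc,
\[
|J_\delta(q_\pm-g_\pm)|\le C\eta\int_0^\infty\frac{du}{(1+ru^2)^2}\le\frac{C\eta}{\sqrt r},
\qquad |q_\pm-g_\pm|\le\eta .
\]
Apply \eqref{eq:cauchy} with $R=1/r$, using $2\mu^2r=w^2\le H^2$. For a small enough constant $\eta$, we get
\begin{equation}\label{eq:sign}
\pm\Lambda[q_\pm]\ge\frac1{6\sqrt r}.
\end{equation}

\paragraph{Step 5: Positivity.}
We claim that $(J_{\tilde\delta}-J_\delta)q_\pm(y)\ge0$ for all $y>0$. By (iii), only $q_-$ with $w<3$ needs an argument. In that case $-1<\bar x\le1/2$, so $P_-\ge0$ for $|x|\ge2$ and $q_-\ge0$ for $|x|\ge3$.

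Fix $y>0$ and substitute $x=r\{1-y(1-u^2)\}$. This gives
\[
(J_{\tilde\delta}-J_\delta)q_-(y)=\frac1{2r\sqrt y}\int_Xq_-(1-x/r)\,\frac{dx}{u(x)},
\]
where $X$ is an interval of length $ry(\tilde\delta^2-\delta^2)$. If $X$ misses $[-3,3]$, the integrand is nonnegative.

Otherwise $y\ge1-3/r\ge1/2$, so $X$ has length at least $r\delta_*h\ge6$. Choose $[x_0,x_0+6]\subset X$ containing $X\cap[-3,3]$. This subinterval lies in $[-9,9]$, and the integrand is nonnegative on the rest of $X$.

With $F(x)=e^{-x}\{(x-\bar x+1)^2+1/4\}$, we have $-F'=e^{-x}P_-$ and
\[
F(x_0+6)\le13^2e^{-6}F(x_0)<F(x_0)/2 .
\]
Therefore
\[
\int_{x_0}^{x_0+6}e^{-x}P_-(x)\,dx\ge\frac{F(x_0)}2\ge\frac{e^{-3}}8 .
\]
On the subinterval, $u\ge\delta_*$ and $u^2$ varies by at most $12/r$. The weight $1/u$ is thus constant up to a factor $1+O(1/r)$. Also $|q_--g_-|\le\eta$ there. The claim follows if $r_0$ is taken large, in terms of $\delta_*$ alone, and then $\eta$ small.

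\paragraph{Step 6: Conclusion.}
Since $\tilde Q$ is a positive measure, Step~5, \eqref{eq:key} and (i) give
\[
c\,\Lambda[q_\pm]\ge-Ce^{K\sqrt r}\sqrt{\eps_1}.
\]
By \eqref{eq:sign}, these two inequalities bound $c$ from below and from above. With \eqref{eq:ch} and \eqref{eq:r}, we conclude that
\begin{equation}\label{eq:final}
|c|+|h|\le C\exp\big[C\min\{\mu^{-1},|h|^{-1/2}\}\big]\sqrt{\eps_1}.
\end{equation}
This proves the bound $Ce^{C/\mu}\eps^\kappa$. Since $\log(1/|h|)\le2|h|^{-1/2}$, it also gives $\log(1/\eps_1)\le C|h|^{-1/2}$. Hence $|h|\le C/\log^2(3/\eps)$, and \eqref{eq:ch} gives the same bound for $|c|$. \qed

\section*{Appendix C: Proof of Theorem \ref{thm3}}

\paragraph{Lower bounds.}
Apply Theorem~\ref{thm1} with $p=\bar p/2$, $\lambda=\lambda_1$ and $\eta=1/2$. Call its small constant $\kappa_0$, and decrease it so that both constructed parameters lie in $\Theta$. Put $m_0=\kappa_0$. For $0<m\le m_0$, take
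\[
\mu=m,\qquad
n=\min\big\{\lfloor\kappa_0/m\rfloor,\lceil\kappa_0^{-1}\log N\rceil\big\},\qquad
h=\kappa_1\min\big\{n^{-2},e^{\kappa_0n/2}N^{-1/2}\big\}.
\]
For a small constant $\kappa_1\le\kappa_0$, the $\chi^2$ divergence between the two densities is at most $1/(2N)$. The two laws of the sample are then within total variation distance $1/2$.

If the sum of the losses at $\theta$ and $\tilde\theta$ is always at least $s$, integration against the minimum of these laws shows that one of the two risks is at least $s/4$. For $L_1$ and $L_2$ we can take $s\asymp h$. Since
\[
h\ge\kappa\min\big\{(\log N)^{-2},\ e^{\kappa_0^2/(4m)}N^{-1/2}\big\},
\]
the lower bound in (b) follows.

For (a), choose $m=\kappa_0/\lceil\kappa_0^{-1}\log N\rceil$. Then $h\asymp(\log N)^{-2}$, which settles $L_1$ and $L_2$. Also $\|f_\theta-f_{\tilde\theta}\|_1\le Ch/\sqrt N$. Since $\int\gamma_\theta f_\theta=p$, the sum of the two losses $L_3$ is at least
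\[
\Big|\int\hat\gamma f_\theta-p\Big|+\Big|\int\hat\gamma f_{\tilde\theta}-\tilde p\Big|
\ge\tilde p-p-\|f_\theta-f_{\tilde\theta}\|_1\ge\kappa h
\]
for large $N$. In all these comparisons, the two parameters have the same location.

\paragraph{Upper bounds.}
Let $\theta\in\Theta$, $f=f_\theta$ and $\eps=N^{-1/10}$. We first show that
\begin{equation}\label{eq:mle}
\Pr\nolimits_\theta\big(\|f_{\hat\theta}-f\|_1>\eps\big)\le C\eps .
\end{equation}
Put $\eta=(\eps^2/32)^2$ and $R=\eps^{-3}\log N$.

The densities indexed by $\bar\Theta$ have uniformly bounded supremum and total variation. Each is therefore a difference of two uniformly bounded monotone functions. Monotone functions with values in $[0,1]$ can be covered by $e^{C/s}$ brackets of size $s$ in $L^1$ of any probability measure \citep[Theorem~2.7.5]{vdv1996}. Our densities can thus be covered by $e^{CR/\eta}$ brackets of size $\eta$ in $L^1[-R,R]$.

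Keep the brackets that contain a model density $g$ with $\|g-f\|_1>\eps$. Extend their upper functions $u_j$ by $\eta/z^2$ for $|z|>R$. Since $\int\sqrt{gf}\le1-\eps^2/8$, we have
\[
\int\sqrt{u_jf}\le1-\frac{\eps^2}8+2\sqrt\eta=1-\frac{\eps^2}{16}.
\]
For each such $g$ there is a $j$ with $\prod_ig(Z_i)\le e^V\prod_iu_j(Z_i)$, where
\[
V=\sum_{i=1}^N1\{|Z_i|>R\}\log(CZ_i^2/\eta).
\]
By (B2) and (B3), $\E|Z_1|\le C$. Hence $\E V\le CN(\log N)/R=CN\eps^3$, and $\Pr(V>N\eps^2/16)\le C\eps$.

If $V\le N\eps^2/16$ and $\|f_{\hat\theta}-f\|_1>\eps$, the definition of the MLE implies that
\[
\prod_i\frac{u_j(Z_i)}{f(Z_i)}\ge e^{-1-N\eps^2/16}
\]
for some $j$. Apply Markov's inequality to the square root of this product and sum over $j$. The probability of the last event is at most
\[
\exp\Big(\frac{CR}\eta+\frac12-\frac{N\eps^2}{32}\Big)
\le\exp\Big(CN^{7/10}\log N-\frac{N^{4/5}}{32}\Big).
\]
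This proves \eqref{eq:mle}.

Outside the event in \eqref{eq:mle}, apply Theorem~\ref{thm2} with $\tilde\theta=\hat\theta$. On that event, the losses are bounded. This gives the upper bounds for $L_1$ and $L_2$. The bound for $L_3$ follows from
\[
\int|\gamma_{\hat\theta}-\gamma_\theta|f
\le\int|\gamma_{\hat\theta}f_{\hat\theta}-\gamma_\theta f|+\|f_{\hat\theta}-f\|_1
=|\hat p-p|+\|f_{\hat\theta}-f\|_1 .
\]
\qed

\section*{Appendix D: Proof of Theorem \ref{thm4}}

For (a), repeat the lower bound of Appendix~C with $p=p^\circ$, $\lambda=\lambda^\circ$ and $\eta$ sufficiently small. Both parameters lie in $\mathcal U\cap\Theta_+$ for large $N$. The upper bound is contained in Theorem~\ref{thm3}.

For (b), use the notation of Appendix~B. By \eqref{eq:mle}, it suffices to find a neighborhood $\mathcal U$ and a constant $C'$ such that $|c|\le C'\sqrt{\eps_1}$ whenever $\theta\in\mathcal U$.

If there are none, take a sequence of pairs with $\theta\to\theta^\circ$ and $|c|/\sqrt{\eps_1}\to\infty$. Along it $\eps_1\to0$, so $c\to0$ and $h\to0$ by Theorem~\ref{thm2}. Inequality \eqref{eq:final} forces $\mu\to0$, so $\mu^\circ=0$.

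By \eqref{eq:ch}, $h/c$ is bounded, and we may assume that it converges to some $\varrho$. The first inequality in \eqref{eq:reim} shows that the Laplace transforms of $\tilde Q$ converge to that of $Q^\circ=(1-p^\circ)G^\circ$. Their masses also converge, so $\tilde Q\to Q^\circ$ weakly.

Inequality \eqref{eq:key} holds for either sign of $h$. Apply it with $q=e_s$, divide by $c$, and pass to the limit. For every $s>0$ we obtain
\begin{align*}
\varrho\int\sigma e^{-s\sigma^2\cos^2\alpha^\circ}dQ^\circ(\sigma)
&=\int_0^{\sin\alpha^\circ}e^{-s(1-u^2)}\,du\\
&=\alpha^\circ\cos\alpha^\circ\int\sigma e^{-s\sigma^2\cos^2\alpha^\circ}dG_{\lambda^\circ}(\sigma).
\end{align*}
Uniqueness of Laplace transforms gives $G^\circ=G_{\lambda^\circ}$. Together with $\mu^\circ=0$, this contradicts the hypothesis of (b). \qed

\end{document}
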